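\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,braket}
\def\II{\mathbb I}
\def\Tr{\operatorname{Tr}}
\def\Pph{P^{\rm ph}}
\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Crl}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Leftover hashing from phase error correction:\\
For i.i.d.\ key bits, the ancilla measurement needs\\ almost all of the syndrome or none of it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsurumaru derived the leftover hashing lemma (LHL) from a phase error correction algorithm whose ancilla measurement depends on the syndrome.
We ask how many bits of information about the syndrome this measurement needs, when the bits are supplied before it starts.
For i.i.d.\ key bits with finite-dimensional side information, we prove a zero-one law.
Reaching the LHL rate takes no such bits if the eavesdropper's two states satisfy a simple algebraic condition, and all but a vanishing fraction of the syndrome otherwise.
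In the second case the loss of key rate is proportional to the rate withheld, up to a squared logarithm.
If the eavesdropper is moreover classical and the supplied bits are parities of the syndrome, we determine the trade-off exactly.
Outside the i.i.d.\ setting, there are $n$-bit states of min-entropy $n-k$ for which, at a constant failure probability, $k+O(1)$ bits certify a key of length $n-k-O(1)$, while $k-4$ bits certify only $O(\log n)$.
\end{abstract}

\section{Introduction}
The security of quantum key distribution (QKD) is usually proved in one of two ways.
\begin{itemize}
\item One shows that a virtual phase error correction (PEC) algorithm succeeds \cite{Mayers,SP00,Koashi}.
\item One bounds a conditional min-entropy and applies the leftover hashing lemma (LHL) \cite{Renner}.
\end{itemize}
Tsurumaru \cite{T20,T22} showed that every proof of the second kind can be turned into one of the first kind.

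The PEC algorithm used in that conversion has an unusual feature.
In a conventional proof, the users measure their ancillas, obtain classical information on the phase error, and combine it with the syndrome by classical decoding.
In ref.~\cite{T20} the syndrome is read first, and the ancilla measurement is chosen according to its value.

In this paper we ask how much of the syndrome the measurement has to know.
We allow it to depend on the hash function and on $r$ bits computed from the syndrome, while the classical decoder still receives the whole syndrome.
One might expect a small $r$ to suffice, since a few bits can unlock a large amount of accessible information \cite{DHLST}.
Our results show otherwise.

We first consider $n$ independent copies of a key bit $A$, with the eavesdropper Eve holding a finite-dimensional sub-normalized state $\rho^0$ or $\rho^1$ according to its value.
The LHL gives the key rate $H(A|E)$, and the corresponding syndrome has rate $1-H(A|E)$.
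If $\rho^0(\rho^0-\rho^1)\rho^1=0$, this key rate is reached with $r=0$.
For every other source, withholding $\eta n$ bits from the measurement lowers the key rate by $\Omega(\eta/\log^2(2/\eta))$, whichever linear hash function is used (theorem~\ref{thm:main}).
A loss of $O(\eta)$ is achievable.
Thus the rate of syndrome information needed is either $0$ or $1-H(A|E)$.

If, in addition, Eve is classical and the $r$ bits are parities of the syndrome, we show that the optimal trade-off is a straight line, and compute it (theorem~\ref{thm:linear}).
For general $n$-bit states we show that the dependence on $r$ can be abrupt: a constant number of bits can separate a key of length $O(\log n)$ from the full LHL length (theorem~\ref{thm:oneshot}).
We then apply the i.i.d.\ results to the BB84 protocol with noisy preprocessing.

Three remarks are in order.
The first concerns scope.
We bound the key length that a given type of proof can certify. The security of the actual key is not affected, and neither are the theorems of ref.~\cite{T20}.
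As in that paper, information flows from the syndrome to the ancilla measurement only once, before the measurement starts.

The second remark concerns earlier work, which covers the two extremes.
With the whole syndrome available, the LHL rate is attained \cite{RB08,T20,T22}.
With round-wise measurements that ignore the syndrome, Matsuura et al.~\cite{MYKSK} observed that the rate falls short by a quantum discord.
Boixo et al.~\cite{Boixo} had made the same comparison for data compression with quantum side information \cite{DW03}.
Collective measurements that ignore the syndrome do no better, since accessible information is additive (see, e.g., ref.~\cite{DLT02}).
These results do not locate the point between the extremes at which the LHL rate is first reached, and we know of no previous treatment of that question.
The effect in theorem~\ref{thm:oneshot} resembles the locking by random unitaries in ref.~\cite{DFHL}. Here it arises in the purification of a classical source.

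The third remark concerns the method.
The Holevo bound is tight only for commuting states (see ref.~\cite{Ruskai}), and remainder terms for it are known in terms of recovery maps \cite{Wilde}.
We need a remainder term that survives when two fixed states are tensored with side information of unbounded dimension, even if that information almost reveals the bit.
We obtain one by combining Petz's quasi-entropies \cite{Petz,NS09} with the Golden--Thompson inequality (lemmas~\ref{lmm:comm} and~\ref{lmm:gap}).

\section{Review of virtual privacy amplification}
All Hilbert spaces are finite-dimensional.
Notation and some standard facts are collected in appendix~\ref{app:notation}.

\subsection{Initial state and its purification}
Privacy amplification starts from a normalized classical-quantum (cq) state
$\rho_{AE}=\sum_{a\in\{0,1\}^n}\ket a\bra a\otimes\rho^a$.
Choose a purification $\ket{\psi^a}_{EA_1}$ of each $\rho^a$.
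Up to an isometry on the ancilla $A'=A_1A_2$, every purification of $\rho_{AE}$ is
\begin{equation}
\ket\Psi=\sum_a\ket a_A\ket{\psi^a}_{EA_1}\ket a_{A_2}.
\label{eq:Psi}
\end{equation}
Let $X$, the \emph{phase error}, be the result of measuring $A$ in the phase basis.
It is uniformly distributed, and given $X=x$ the ancilla is in the state
\begin{equation}
\sigma_x=Z^x_{A_2}\left(\Tr_E\ket\psi\bra\psi\right)Z^x_{A_2},
\qquad \ket\psi=\sum_a\ket{\psi^a}_{EA_1}\ket a_{A_2}.
\label{eq:sigma}
\end{equation}
Each $\sigma_x$ has entropy $H(E)$, and their average has entropy $H(AE)$. Hence
\begin{equation}
H(X|A')=n-H(A|E).
\label{eq:duality}
\end{equation}
We call Eve \emph{classical} if $\rho^a=\sum_zP(a,z)\ket z\bra z$ for a probability distribution $P$. In that case we may take
\begin{equation}
\sigma_x=\sum_zP(z)\ket z\bra z\otimes Z^x\ket{\varphi_z}\bra{\varphi_z}Z^x,
\qquad\ket{\varphi_z}=\sum_a\sqrt{P(a|z)}\ket a.
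\label{eq:classical}
\end{equation}

\subsection{Phase error correction}
The user Alice hashes $a$ with a surjective linear function $g:\{0,1\}^n\to\{0,1\}^m$, which may be random.
Let $h$ be an $(n-m)\times n$ matrix of full rank with $hg^T=0$.
In the virtual scheme of ref.~\cite{T20}, she measures the syndrome $S=hX$, measures $A'$ in a way that depends on $g$ and $S$, and obtains an estimate $\hat X$. She then applies $Z^{\hat X}$ to $A$.
The failure probability, averaged over $g$, is $\Pph=\Pr(\hat X\ne X)$.

\subsection{Existing results}
\label{sec:existing}
The $L_1$-distance of the final key from an ideal key is at most $2\sqrt{2\Pph}$.
Theorem~1 of ref.~\cite{T20} states that, for a universal$_2$ family of linear functions, a suitable ancilla measurement achieves
\begin{equation}
\Pph\le2^{m-H_{\min}(A|E)}.
\label{eq:Tsurumaru}
\end{equation}
Together these reproduce the LHL.

We also use the \emph{compression theorem} \cite{DW03}, in its form for universal$_2$ hashing \cite{RB08}, \cite[theorem~1]{MYKSK}.
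Let $UB$ be a cq state with $U$ a bit, and let $\delta>0$ satisfy $H(U|B)+\delta<1$.
If $h$ is a uniformly random binary matrix with $\lceil n(H(U|B)+\delta)\rceil$ rows and $n$ columns, then $U^n$ can be recovered from $h$, $hU^n$ and $B^n$ with average error tending to zero.
Such a matrix has full rank with probability tending to one.

\section{Phase error correction with limited access to the syndrome}

\subsection{Definition}
\begin{oframed}
\noindent\underline{\bf $r$-adaptive PEC}

\medskip\noindent{\bf Initial state:} $\ket\Psi_{AEA'}$.

\medskip\noindent{\bf Algorithm} (every step may depend on $g$):
\begin{enumerate}
\item Measure the syndrome $S=hX$.
\item Compute a label $T=t(S)\in\{0,1\}^r$.
\item Measure $A'$ with a POVM $\{M^T_y\}$, obtaining $Y$.
\item Compute $\hat X$ as a function of $(S,Y)$, and apply $Z^{\hat X}$ to $A$.
\end{enumerate}
\end{oframed}
The function $t$ and the POVMs are arbitrary, and $g$ need not be universal$_2$.
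We say that the label is \emph{linear} if $t$ is a linear map.
The algorithm of ref.~\cite{T20} is the case $r=n-m$.

\subsection{Conventional proofs}
\label{sec:conventional}
A conventional proof may start from any semi-purification $\sum_a\ket a_A\ket{\psi^a}_{EA_1}$, in the terminology of ref.~\cite{T20}.
It may apply an instrument with Kraus operators $\sum_a\ket a\bra a\otimes K_{y,a}$ to $AA_1$. This covers measurements of $A_1$ as well as twisting operations \cite{HHHO}.
It then decodes the phase $X'$ of $A$ from $y$ and $hX'$.

\begin{Lmm}
\label{lmm:conventional}
For every such procedure there is a $0$-adaptive PEC with the same key length and the same failure probability.
\end{Lmm}
\begin{proof}
In the state (\ref{eq:Psi}), apply the instrument to $A_2A_1$, and measure $A_2$ in the phase basis with result $X_2$.
The outcome $(x,x_2,y)$ leaves the vector $2^{-n}\sum_a(-1)^{a\cdot(x+x_2)}K_{y,a}\ket{\psi^a}$.
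Hence $(X+X_2,y)$ has the distribution of $(X',y)$.
Run the given decoder on $y$ and $S+hX_2$, and add $X_2$ to its output.
\end{proof}

\subsection{A zero-one law for i.i.d.\ key bits}
In this subsection and the next, the initial state is $\rho_{AE}^{\otimes n}$, where
$\rho_{AE}=\ket0\bra0\otimes\rho^0+\ket1\bra1\otimes\rho^1$.
We write $\sigma_0,\sigma_1$ for the states (\ref{eq:sigma}) of one copy, and put
\[
R_*=H(A|E),\qquad R_0=1-\inf_M H(X|Y).
\]
Here $X$ is the phase error of one copy, and $Y$ is the result of a POVM $M$ on its ancilla.
Thus $R_*$ is the LHL rate, and $R_0$ is the accessible information of $\sigma_0,\sigma_1$.

Let $R(\kappa)$ be the supremum of $\liminf m/n$ over sequences of $\lfloor\kappa n\rfloor$-adaptive PECs with $\Pph\to0$.
Define $R_{\rm lin}(\kappa)$ in the same way for linear labels.
The known results on the two extremes give the following, which we prove in appendix~\ref{app:chain}.

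\begin{Lmm}
\label{lmm:endpoints}
We have $R(0)=R_0$ and $R_{\rm lin}(\kappa)\le R(\kappa)\le R_*$.
If $R_*<1$ and $0\le\kappa\le1-R_*$, then
\begin{equation}
R_{\rm lin}(\kappa)\ge R_0+\frac{\kappa}{1-R_*}(R_*-R_0).
\label{eq:sharing}
\end{equation}
\end{Lmm}

For an $r$-adaptive PEC, define the \emph{withheld rate}
\[
\eta=\max\{0,\,1-R_*-r/n\}.
\]
Let $w(\eta)=\eta/\log^2(2/\eta)$, with $w(0)=0$.

\begin{Thm}[Zero-one law]
\label{thm:main}
For i.i.d.\ key bits, the following hold.
\begin{enumerate}
\item If $\rho^0(\rho^0-\rho^1)\rho^1=0$, then $R(0)=R_*$.
\item Otherwise there is a constant $c>0$, depending only on $\rho^0,\rho^1$, such that every $r$-adaptive PEC of every length $n$ satisfies
\begin{equation}
(1-\Pph)\,m\le nR_*-c\,n\,w(\eta)+1.
\label{eq:main}
\end{equation}
In particular, $R(\kappa)=R_*$ if and only if $\kappa\ge1-R_*$.
\end{enumerate}
\end{Thm}
The proof is in appendix~\ref{app:main}.

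The condition in item 1 holds when Eve's system is a direct sum of blocks, each holding two pure states of equal weight.
Pauli attacks on BB84 have this form, which is consistent with the tightness of the Shor--Preskill proof.
The condition is exceptional, however.
If $\rho^0$ and $\rho^1$ are invertible, it holds only when $\rho^0=\rho^1$.
For a classical Eve it holds only when every $P(0|z)$ is $0$, $\frac12$ or $1$.

\subsection{Exact trade-off against a classical eavesdropper}
\begin{Thm}[Linear labels]
\label{thm:linear}
For i.i.d.\ key bits with a classical Eve and $R_*<1$, every $r$-adaptive PEC with a linear label satisfies
\begin{equation}
(1-\Pph)\,m\le nR_*-\frac{R_*-R_0}{1-R_*}\,n\eta+1.
\label{eq:linear}
\end{equation}
Hence equality holds in (\ref{eq:sharing}). Moreover,
\begin{equation}
R_0=1-\sum_zP(z)\,h_2\!\left(\tfrac12-\sqrt{P(0|z)P(1|z)}\right).
\label{eq:R0}
\end{equation}
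\end{Thm}
The proof is in appendix~\ref{app:linear}.
For example, let Eve observe a uniform bit through a binary symmetric channel with crossover probability $D=0.11$.
Then $R_{\rm lin}$ rises linearly from about $0.305$ at $\kappa=0$ to about $0.500$ at $\kappa\approx0.500$.

One cannot replace $w(\eta)$ by $\eta$ in theorem~\ref{thm:main}, nor drop linearity in theorem~\ref{thm:linear}.
We show this in appendix~\ref{app:nonlinear} with a label modelled on Wyner--Ziv coding \cite{WZ}.

\begin{proposition}[Nonlinear labels]
\label{prop:nonlinear}
\leavevmode
\begin{enumerate}
\item There is a source with $\rho^0(\rho^0-\rho^1)\rho^1\ne0$ for which $R_*-R(1-R_*-\eta)=O(\eta/\log(1/\eta))$ as $\eta\to0$.
\item For the binary symmetric example with sufficiently small $D>0$, we have $R(\kappa)>R_{\rm lin}(\kappa)$ for some $\kappa$.
\end{enumerate}
\end{proposition}

\subsection{General initial states}
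Inequality (\ref{eq:Tsurumaru}) assumes only a bound on the min-entropy.
If $H_{\min}(A|E)=n-k$, it yields $m=n-k-d$ key bits with $\Pph\le2^{-d}$, using $r=k+d$.
For some states, a slightly smaller $r$ yields almost no key.

\begin{Thm}[One-shot threshold]
\label{thm:oneshot}
There is an absolute constant $C$ with the following property.
For all integers $2\le k\le n$, there is an $n$-bit state with a classical Eve and $H_{\min}(A|E)=n-k$ on which every $r$-adaptive PEC satisfies
\begin{equation}
1-\Pph\le3\cdot2^{r-k}+Cn^42^{-m}.
\label{eq:oneshot}
\end{equation}
In particular, $r\le k-4$ and $\Pph\le\frac12$ imply $m\le4\log n+O(1)$.
\end{Thm}
The proof is in appendix~\ref{app:oneshot}.
For $k=4$, Eve knows only four bits about the string, yet no proof of the form in section~\ref{sec:conventional} certifies more than $O(\log n)$ key bits.

\section{Application to the security proof of QKD}
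A security proof of QKD must cover every i.i.d.\ attack that passes the sample test.
The bounds above therefore limit proofs against coherent attacks as well.
As in ref.~\cite{T20}, we include Bob's systems in the ancilla, and assume that the sifted keys are reconciled by messages encrypted with a one-time pad.
The \emph{net rate} is $m/n$ minus the rate at which the pad is consumed.

Consider BB84 with error rate $p\in(0,\frac12)$, where Alice flips each sifted bit with probability $f\in[0,\frac12)$ before reconciliation.
This noisy preprocessing raises the tolerable error rate from $11.0\%$ to $12.4\%$ \cite{KGR}.
Renes and Smith \cite{RS07} recovered the improvement in a virtual protocol, using an untwisting operation that depends on the phase syndrome.
We can now show that such dependence is necessary.

\begin{Crl}
Let Eve apply independent bit and phase flips to each signal, each with probability $p$, and keep the purification.
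\begin{enumerate}
\item The net rate certified by $0$-adaptive PECs with $\Pph\to0$ is at most $(1-2f)^2\,[1-2h_2(p)]$. Hence their threshold does not exceed that of Shor and Preskill.
\item If $f>0$, reaching the LHL rate for this attack requires $\kappa\ge1-R_*$.
\end{enumerate}
\end{Crl}
\begin{proof}
With $\ket{\chi_a}=\sqrt{1-p}\ket0+(-1)^a\sqrt p\ket1$, Eve's states are
\[
\rho^a=\tfrac12\,{\rm diag}(1-p,p)\otimes\bigl[(1-f)\ket{\chi_a}\bra{\chi_a}+f\ket{\chi_{a+1}}\bra{\chi_{a+1}}\bigr].
\]
For $f>0$ they are distinct and invertible, so item 2 follows from theorem~\ref{thm:main}.

Put $\lambda=(1-2f)^2$.
By (\ref{eq:sigma}) and Uhlmann's theorem, the fidelity of $\sigma_0$ and $\sigma_1$ is
\[
\max_{V\ {\rm unitary}}\left|\bra\psi V_E\otimes Z_{A_2}\ket\psi\right|=\|\rho^0-\rho^1\|_1=\sqrt{4\lambda p(1-p)}.
\]
We use the functions $\phi_{\rm m},\phi_{\rm q}$ of appendix~\ref{app:notation}.
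By (\ref{eq:fidelity}) and (\ref{eq:scaling}),
\[
R(0)=R_0\le1-\phi_{\rm m}\bigl(4\lambda p(1-p)\bigr)\le1-\lambda h_2(p).
\]
Reconciliation costs at least the entropy of Alice's bit given Bob's, which is
\[
1-\phi_{\rm q}\bigl(\lambda(1-2p)^2\bigr)\ge1-\lambda[1-h_2(p)].
\]
Subtracting gives item 1.
\end{proof}

\section{Conclusion}
The equivalence of the PEC-based and the LHL-based approaches relies on an ancilla measurement that knows the syndrome.
For i.i.d.\ key bits we have shown that, apart from an explicit exceptional class of sources, it must know almost all of it.

For general labels, our two bounds on the loss differ by a factor $\log(1/\eta)$, and the exact function $R(\kappa)$ remains open.
So do the function $R_{\rm lin}(\kappa)$ for a quantum Eve, and the case where the measurement may request syndrome bits interactively.

\appendices

\section{Notation and standard facts}
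\label{app:notation}
The symbol $\log$ has base two, $h_2$ is the binary entropy, and $D(\cdot\|\cdot)$ is the relative entropy.
The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Hilbert--Schmidt and operator norms.
Bit strings are added modulo two, $Z^x\ket a=(-1)^{a\cdot x}\ket a$, and the phase basis is $\ket{\widetilde x}=2^{-n/2}\sum_a(-1)^{a\cdot x}\ket a$.

For $\xi\in[0,1]$ let
\[
\phi_{\rm q}(\xi)=1-h_2\!\left(\frac{1-\sqrt\xi}2\right)=\sum_{j\ge1}\frac{\xi^j}{2j(2j-1)\ln2},
\qquad \phi_{\rm m}(\xi)=1-\phi_{\rm q}(1-\xi).
\]
The first function is convex, the second is concave, and both vanish at zero. So for $\lambda\in[0,1]$,
\begin{equation}
\phi_{\rm q}(\lambda\xi)\le\lambda\phi_{\rm q}(\xi),\qquad\phi_{\rm m}(\lambda\xi)\ge\lambda\phi_{\rm m}(\xi).
\label{eq:scaling}
\end{equation}

Let a uniform bit $X$ be encoded in states $\sigma_0,\sigma_1$ of a system $B$, with fidelity $F=\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$.
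The result $Y$ of any measurement satisfies
\begin{equation}
H(X|Y)\ge\phi_{\rm m}(F^2).
\label{eq:fidelity}
\end{equation}
Indeed, $H(X|Y)$ is the mean of $\phi_{\rm m}(F_y^2)$, where $F_y=2\sqrt{P(0|y)P(1|y)}$.
The mean of $F_y$ is at least $F$ by monotonicity of the fidelity, and $F\mapsto\phi_{\rm m}(F^2)$ is convex and increasing \cite{Wootters}.
For pure states, the minimum-error measurement attains equality in (\ref{eq:fidelity}) (cf.\ ref.~\cite{Levitin}), while $H(X|B)=\phi_{\rm q}(F^2)$.

\section{Reduction to a single position, and proof of lemma~\ref{lmm:endpoints}}
\label{app:chain}
In every converse bound we may fix $g$ to a value whose failure probability is at most the average. We do so from now on.
For an $r$-adaptive PEC on $\rho_{AE}^{\otimes n}$, put
\[
\Lambda=H(X|A'T),\qquad\Lambda'=H(X|YT).
\]

\begin{Lmm}
\label{lmm:Fano}
We have $\Lambda\ge n\eta$ and $(1-\Pph)m\le nR_*-(\Lambda'-\Lambda)+1$.
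\end{Lmm}
\begin{proof}
By (\ref{eq:duality}), $\Lambda\ge n(1-R_*)-H(T)$.
Since $H(T)\le r$ and $\Lambda\ge0$, the first claim follows.
The syndrome is uniform, and each syndrome leaves $2^m$ values of $X$. Fano's inequality thus gives
\[
\Lambda'\le H(S|T)+H(X|SY)\le n-m-H(T)+1+m\Pph.
\]
Subtract the lower bound on $\Lambda$.
\end{proof}

Let $A'_i$ be the ancilla of the $i$th copy.
Let $Q_i$ consist of $T$, the bits $X_{<i}=(X_1,\dots,X_{i-1})$, and all the other ancillas.
The chain rule gives
\begin{equation}
\Lambda=\sum_{i=1}^nH(X_i|A'_iQ_i),\qquad\Lambda'=\sum_{i=1}^nH(X_i|X_{<i}TY).
\label{eq:chain}
\end{equation}
The triple $(X_{<i},T,Y)$ is the result of a measurement on $A'_iQ_i$.
Since $T$ is a function of $X$, the state of $X_iA'_iQ_i$ has the form
\begin{equation}
\sum_{x=0,1}\ket x\bra x\otimes\sigma_x\otimes\tau_x,
\label{eq:product}
\end{equation}
where $\tau_0,\tau_1\ge0$ depend on $i$ and have total trace one.

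\begin{proof}[Proof of lemma~\ref{lmm:endpoints}]
Data processing gives $\Lambda'\ge\Lambda$, so $R(\kappa)\le R_*$.
If $r=0$, then $Q_i$ is independent of $X_iA'_i$.
Hence $\Lambda'\ge n(1-R_0)$ and $\Lambda=n(1-R_*)$, and lemma~\ref{lmm:Fano} gives $R(0)\le R_0$.
Measuring each ancilla with a nearly optimal POVM and applying the compression theorem to the results gives $R(0)\ge R_0$.

For (\ref{eq:sharing}) we may assume $R_*>0$. Take $\delta>0$ small and $h$ block diagonal.
On the first $\lfloor\kappa n/(1-R_*+2\delta)\rfloor$ positions, apply the compression theorem to $XA'$ at syndrome rate $1-R_*+\delta$, and let $T$ be the syndrome of this block.
On the remaining positions use the $0$-adaptive scheme just described.
Then let $\delta\to0$.
\end{proof}

\section{Proof of theorem~\ref{thm:main}}
\label{app:main}
We divide the proof into three lemmas.

\subsection{The algebraic condition}
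\begin{Lmm}
\label{lmm:criterion}
The states $\sigma_0,\sigma_1$ commute if and only if $\rho^0(\rho^0-\rho^1)\rho^1=0$.
\end{Lmm}
\begin{proof}
Diagonalize $\rho^0=\sum_ip_i\ket{u_i}\bra{u_i}$ and $\rho^1=\sum_jq_j\ket{v_j}\bra{v_j}$.
Take $\ket{\psi^0}=\sum_i\sqrt{p_i}\ket{u_i}\ket i$ and $\ket{\psi^1}=\sum_j\sqrt{q_j}\ket{v_j}\ket j$.
Then $\sigma_x=\bar\sigma+(-1)^xJ$.
Here $\bar\sigma$ is diagonal with entries $p_i$ and $q_j$, and the Hermitian matrix $J$ is block off-diagonal with $\bra{i,0}J\ket{j,1}=\sqrt{p_iq_j}\langle v_j|u_i\rangle$.
So $[\sigma_0,\sigma_1]=2[J,\bar\sigma]$ vanishes exactly when $p_i(p_i-q_j)q_j\langle u_i|v_j\rangle=0$ for all $i,j$.
This number equals $\bra{u_i}\rho^0(\rho^0-\rho^1)\rho^1\ket{v_j}$.
\end{proof}

\subsection{A remainder term for the Holevo bound}
Let $\alpha,\beta\ge0$ have eigenvalues $a_i,b_j$ and orthonormal eigenbases $\ket{\alpha_i},\ket{\beta_j}$.
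Put $c_{ij}=\langle\alpha_i|\beta_j\rangle$ and $\zeta(a,b)=(a+b)h_2(a/(a+b))$.
Here and below, terms with $a=b=0$ are read as zero.
For a POVM $M$, define
\begin{align*}
\mathsf H(\alpha,\beta)&=\Tr\left[(\alpha+\beta)\log(\alpha+\beta)-\alpha\log\alpha-\beta\log\beta\right],\\
\mathsf N(\alpha,\beta)&=\sum_{i,j}|c_{ij}|^2\zeta(a_i,b_j),\\
\mathsf H_M(\alpha,\beta)&=\sum_y\zeta(\Tr M_y\alpha,\Tr M_y\beta),
\end{align*}
and let $\Delta_M=\mathsf H_M-\mathsf H$.
If $\Tr(\alpha+\beta)=1$, then $\mathsf H$ and $\mathsf H_M$ are the conditional entropies of the bit in $\ket0\bra0\otimes\alpha+\ket1\bra1\otimes\beta$ before and after the measurement.

\begin{Lmm}
\label{lmm:comm}
We have $\mathsf H\le\mathsf N\le\mathsf H_M$. Moreover, for all $\lambda_0,\lambda_1\in(0,1]$,
\begin{equation}
\Delta_M(\alpha,\beta)\ge\frac1{4\ln2}\int_0^\infty\left\|\left[e^{-u\lambda_0\alpha},e^{-u\lambda_1\beta}\right]\right\|_2^2\frac{du}{u^2}.
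\label{eq:comm}
\end{equation}
\end{Lmm}
\begin{proof}
\emph{Step 1: $\mathsf N\le\mathsf H_M$.}
This is a case of Petz's monotonicity theorem \cite{Petz}, and we include a direct proof.
Put $p_y=\Tr M_y\alpha$, $q_y=\Tr M_y\beta$, $w_y=p_y/(p_y+q_y)$ and $W=\sum_yw_yM_y$.
Then $W^2\le\sum_yw_y^2M_y$ and $(\II-W)^2\le\sum_y(1-w_y)^2M_y$.
With $W_{ij}=\bra{\alpha_i}W\ket{\beta_j}$, we get
\begin{align*}
\sum_y\frac{p_yq_y}{p_y+q_y}&=\sum_y\left[p_y(1-w_y)^2+q_yw_y^2\right]\ge\Tr\alpha(\II-W)^2+\Tr\beta W^2\\
&=\sum_{i,j}\left[a_i|c_{ij}-W_{ij}|^2+b_j|W_{ij}|^2\right]\ge\sum_{i,j}|c_{ij}|^2\frac{a_ib_j}{a_i+b_j}.
\end{align*}
Apply this to $(\alpha,v\beta)$ and to $(v\alpha,\beta)$, divide by $v$, and integrate, using
\[
\zeta(a,b)\ln2=\int_0^1\left(\frac{ab}{a+vb}+\frac{ab}{va+b}\right)dv.
\]

\emph{Step 2: the difference $\mathsf N-\mathsf H$.}
For $a\ge0$,
\[
a\ln a=\int_0^\infty\left[e^{-ua}-1+a(1-e^{-u})\right]\frac{du}{u^2},
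\]
since both sides vanish at $a=0,1$ and have second derivative $1/a$.
Inserting this in the definitions gives
\[
(\mathsf N-\mathsf H)\ln2=\int_0^\infty\left[\Tr e^{-u\alpha}e^{-u\beta}-\Tr e^{-u(\alpha+\beta)}\right]\frac{du}{u^2}.
\]
Let $P=e^{-u\alpha/2}$ and $P'=e^{-u\beta/2}$.
The Golden--Thompson inequality holds in the stronger form $\Tr e^{-u(\alpha+\beta)}\le\Tr(PP')^2$ \cite{Golden}, \cite[section~IX.3]{Bhatia}.
The bracket is therefore at least
\[
\Tr P^2P'^2-\Tr(PP')^2=\tfrac12\|[P,P']\|_2^2.
\]
This proves $\mathsf H\le\mathsf N$.
Replacing $u$ by $2u$ and using step 1, we obtain (\ref{eq:comm}) for $\lambda_0=\lambda_1=1$.

\emph{Step 3: rescaling.}
For $\lambda>0$,
\[
\frac d{d\lambda}\mathsf H(\lambda\alpha,\beta)=-\frac1\lambda D(\lambda\alpha\|\lambda\alpha+\beta).
\]
The same formula holds for $\mathsf H_M$, with the relative entropy taken after the measurement.
By data processing, $\Delta_M(\lambda\alpha,\beta)$ is nondecreasing in $\lambda$, and likewise in the second argument.
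Hence $\Delta_M(\alpha,\beta)\ge\Delta_M(\lambda_0\alpha,\lambda_1\beta)$.
Apply step 2 to the latter pair.
\end{proof}

\subsection{Side information cannot remove the remainder}
\begin{Lmm}
\label{lmm:gap}
Let $\sigma_0,\sigma_1$ be non-commuting states.
There is a constant $c>0$, depending only on them, such that for all $\tau_0,\tau_1\ge0$ of total trace one in any finite dimension, and for every POVM $M$,
\[
\Delta_M(\sigma_0\otimes\tau_0,\sigma_1\otimes\tau_1)\ge c\,w\bigl(\mathsf H(\sigma_0\otimes\tau_0,\sigma_1\otimes\tau_1)\bigr).
\]
\end{Lmm}
\begin{proof}
Write $\Delta$ and $\mathsf H$ for the two quantities in the statement.
The constants $C_1,C_2,\delta$ below depend only on $\sigma_0,\sigma_1$.

\emph{Step 1: expanding the commutator.}
Let $\sigma_0=\sum_kp_k\Pi_k$ and $\sigma_1=\sum_lq_l\Pi'_l$ be spectral decompositions with zero eigenvalues omitted, so that $p_k,q_l\in(0,1]$.
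For a matrix-valued function $F$ on $(0,\infty)^2$, define
\[
\|F\|_*^2=\sup_{\lambda_0,\lambda_1\in(0,1]}\int_0^\infty\|F(u\lambda_0,u\lambda_1)\|_2^2\frac{du}{u^2},
\qquad(\mathcal D_{kl}F)(u_0,u_1)=F(p_ku_0,q_lu_1).
\]
The quantity $\|\cdot\|_*$ obeys the triangle inequality.
The dilations $\mathcal D_{kl}$ commute with each other and do not increase it. Put
\[
U(u_0,u_1)=(\II-e^{-u_0\tau_0})(\II-e^{-u_1\tau_1}),\qquad
K(u_0,u_1)=\left[e^{-u_0\sigma_0\otimes\tau_0},e^{-u_1\sigma_1\otimes\tau_1}\right].
\]
Lemma~\ref{lmm:comm} says that $\|K\|_*^2\le(4\ln2)\Delta$.
We have $\II-e^{-u_0\sigma_0\otimes\tau_0}=\sum_k\Pi_k\otimes(\II-e^{-u_0p_k\tau_0})$, and similarly for the other exponential. Hence
\begin{equation}
K=\sum_{k,l}\left(\Pi_k\Pi'_l\otimes\mathcal D_{kl}U-\Pi'_l\Pi_k\otimes\mathcal D_{kl}U^\dagger\right).
\label{eq:K}
\end{equation}

\emph{Step 2: eliminating $U^\dagger$.}
Choose a matrix $O$ with $\Tr O[\sigma_0,\sigma_1]=1$, and set
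\[
\mathcal D_0=\sum_{k,l}\Tr(\Pi_k\Pi'_l)\,\mathcal D_{kl},\quad
\mathcal D_1=\sum_{k,l}\Tr(O\Pi_k\Pi'_l)\,\mathcal D_{kl},\quad
\mathcal D_2=\sum_{k,l}\Tr(O\Pi'_l\Pi_k)\,\mathcal D_{kl}.
\]
Taking partial traces over the first factor in (\ref{eq:K}) gives
\[
K_0:=\Tr_1K=\mathcal D_0(U-U^\dagger),\qquad
K_1:=\Tr_1\left[(O\otimes\II)K\right]=\mathcal D_1U-\mathcal D_2U^\dagger.
\]
Since the dilations commute,
\[
V:=\mathcal D_0(\mathcal D_1-\mathcal D_2)U=\mathcal D_0K_1-\mathcal D_2K_0.
\]
For any matrix $O'$ on the first factor, the Cauchy--Schwarz inequality gives $\|\Tr_1[(O'\otimes\II)K]\|_2\le\|O'\|_2\|K\|_2$, whatever the dimension of the second factor.
Therefore
\begin{equation}
\|V\|_*^2\le C_1\Delta.
\label{eq:V}
\end{equation}

\emph{Step 3: a lower bound on $V$.}
From now on let $a_i,b_j,c_{ij}$ be the eigenvalues and eigenvector overlaps of the pair $\tau_0,\tau_1$.
Let $v$ be the scalar function obtained by applying $\mathcal D_0(\mathcal D_1-\mathcal D_2)$ to $(1-e^{-u_0})(1-e^{-u_1})$.
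The matrix element of $V(u_0,u_1)$ between the $i$th eigenvector of $\tau_0$ and the $j$th eigenvector of $\tau_1$ is $c_{ij}\,v(u_0a_i,u_1b_j)$. Thus
\begin{equation}
\|V(u_0,u_1)\|_2^2=\sum_{i,j}|c_{ij}|^2\,|v(u_0a_i,u_1b_j)|^2.
\label{eq:Vsum}
\end{equation}
As $(u_0,u_1)\to(0,0)$,
\[
\frac{v(u_0,u_1)}{u_0u_1}\to\Tr(\sigma_0\sigma_1)\,\Tr O[\sigma_0,\sigma_1]=\Tr(\sigma_0\sigma_1).
\]
The limit is positive, because orthogonal states commute.
So there is $\delta>0$ with $|v(u_0,u_1)|\ge\delta u_0u_1$ for $u_0,u_1\le2\delta$.
If $s>0$ and $a,b\in[s,2s]$, it follows that
\begin{equation}
\int_0^\infty|v(ua,ub)|^2\frac{du}{u^2}\ge\int_0^{\delta/s}\delta^2s^4u^2\,du=\frac{\delta^5s}3.
\label{eq:local}
\end{equation}

\emph{Step 4: summing over likelihood ratios.}
For an integer $\ell\ge0$, let $I_\ell$ be the set of pairs $(i,j)$ with $a_ib_j>0$ and
$2^\ell\le\max(a_i,b_j)/\min(a_i,b_j)<2^{\ell+1}$. Put
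\[
\mu_\ell=\sum_{(i,j)\in I_\ell}|c_{ij}|^2\min(a_i,b_j).
\]
In the definition of $\|V\|_*$, take $(\lambda_0,\lambda_1)=(2^{-\ell},1)$ for the pairs with $a_i\ge b_j$, and $(1,2^{-\ell})$ for the others.
Then (\ref{eq:V})--(\ref{eq:local}), with $s=\min(a_i,b_j)$, give $\mu_\ell\le C_2\Delta$, where $C_2=6C_1/\delta^5$.
We also have $\mu_\ell\le2^{-\ell}$, because $\sum_{i,j}|c_{ij}|^2(a_i+b_j)=1$.

The formula $\zeta(a,b)=a\log(1+b/a)+b\log(1+a/b)$ shows that $\zeta(a_i,b_j)\le(\ell+4)\min(a_i,b_j)$ on $I_\ell$.
Discarding the first tensor factor cannot decrease the conditional entropy.
So by lemma~\ref{lmm:comm}, for every integer $L\ge1$,
\[
\mathsf H\le\mathsf H(\tau_0,\tau_1)\le\mathsf N(\tau_0,\tau_1)\le\sum_{\ell\ge0}(\ell+4)\mu_\ell
\le L(L+4)\,C_2\Delta+(L+5)2^{1-L}.
\]
The case $\mathsf H=0$ is trivial.
Otherwise $0<\mathsf H\le1$, and some $L=O(\log(2/\mathsf H))$ makes the last term at most $\mathsf H/2$.
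Then $\Delta\ge\mathsf H/(2C_2L(L+4))\ge c\,w(\mathsf H)$.
\end{proof}

\subsection{Completion of the proof}
If $\rho^0(\rho^0-\rho^1)\rho^1=0$, then $\sigma_0$ and $\sigma_1$ have a common eigenbasis by lemma~\ref{lmm:criterion}.
Measuring in it gives $H(X|Y)=H(X|A')=1-R_*$ for one copy, so $R(0)=R_0=R_*$.

Otherwise lemma~\ref{lmm:gap} applies to each state (\ref{eq:product}).
The function $w$ is increasing and convex on $[0,1]$, since
$w'(\eta)=(\ln2)^2\left[\ln^{-2}(2/\eta)+2\ln^{-3}(2/\eta)\right]$
is positive and increasing.
By (\ref{eq:chain}), Jensen's inequality and $\Lambda\ge n\eta$,
\[
\Lambda'-\Lambda\ge c\sum_iw\bigl(H(X_i|A'_iQ_i)\bigr)\ge c\,n\,w(\Lambda/n)\ge c\,n\,w(\eta).
\]
Lemma~\ref{lmm:Fano} now gives (\ref{eq:main}), so $R(\kappa)<R_*$ for $\kappa<1-R_*$.
Since $\rho^0\ne\rho^1$, we have $R_*<1$, and lemma~\ref{lmm:endpoints} gives $R(1-R_*)=R_*$. \hfill$\square$

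\section{Proof of theorem~\ref{thm:linear}}
\label{app:linear}
By (\ref{eq:classical}), the pair $\sigma_0,\sigma_1$ is a direct sum of pairs of pure states, with weights $P(z)$ and squared overlaps $\xi_z=(P(0|z)-P(1|z))^2$.
The index $z$ can be read without disturbing the state. Hence appendix~\ref{app:notation} gives
\[
1-R_*=\sum_zP(z)\phi_{\rm q}(\xi_z),\qquad1-R_0=\sum_zP(z)\phi_{\rm m}(\xi_z).
\]
The second equation is (\ref{eq:R0}).

Put $\theta=(1-R_0)/(1-R_*)\ge1$. We claim that for each $i$,
\begin{equation}
H(X_i|X_{<i}TY)\ge\theta\,H(X_i|A'_iQ_i).
\label{eq:ratio}
\end{equation}
The reason is that linear constraints preserve the structure just described, as they do in belief propagation with quantum messages \cite{BPQM}.

Condition on a value of $(X_{<i},T)$.
As the label is linear, $X$ is then uniform on an affine subspace.
If $X_i$ is constant there, both entropies vanish.
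Otherwise $X_i$ is uniform, and given $X_i=x$ the other $n-1$ bits are uniform on a coset $b_x+\mathcal L$, where the subspace $\mathcal L$ does not depend on $x$.

Averaging the map $\omega\mapsto Z^b\omega Z^b$ over $b\in\mathcal L$ gives $\omega\mapsto\sum_\gamma\Pi_\gamma\omega\Pi_\gamma$, where $\Pi_\gamma$ projects onto the bit-basis vectors in the coset $\gamma$ of $\mathcal L^\perp$.
So given $X_i=x$, the other ancillas are in the state
\[
\sum_{\mathbf z,\gamma}P(\mathbf z)\ket{\mathbf z}\bra{\mathbf z}\otimes Z^{b_x}\Pi_\gamma\ket{\varphi_{\mathbf z}}\bra{\varphi_{\mathbf z}}\Pi_\gamma Z^{b_x},
\]
where $\mathbf z$ runs over strings of $n-1$ symbols.
As $Z^{b_x}$ commutes with $\Pi_\gamma$, this is again a direct sum of pure states.
The blocks $j=(\mathbf z,\gamma)$ have weights $\pi_j$ that do not depend on $x$.
Let $\xi'_j$ be the squared overlap of the two normalized states in block $j$, and put $\bar\xi=\sum_j\pi_j\xi'_j$.

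On $A'_iQ_i$, block $(z,j)$ holds two equiprobable pure states of squared overlap $\xi_z\xi'_j$.
By (\ref{eq:scaling}), the conditional entropy of $X_i$ before the measurement is
\[
\sum_{z,j}P(z)\pi_j\,\phi_{\rm q}(\xi_z\xi'_j)\le\bar\xi\,(1-R_*).
\]
After any measurement, even if $(z,j)$ is also revealed, (\ref{eq:fidelity}) and (\ref{eq:scaling}) show that it is at least
\[
\sum_{z,j}P(z)\pi_j\,\phi_{\rm m}(\xi_z\xi'_j)\ge\bar\xi\,(1-R_0).
\]
Averaging over $(X_{<i},T)$ proves (\ref{eq:ratio}).

Summing over $i$ gives $\Lambda'-\Lambda\ge(\theta-1)\Lambda\ge(\theta-1)n\eta$, and lemma~\ref{lmm:Fano} gives (\ref{eq:linear}).
For $\eta=1-R_*-\kappa$, the resulting rate bound equals the right-hand side of (\ref{eq:sharing}). \hfill$\square$

\section{Proof of proposition~\ref{prop:nonlinear}}
\label{app:nonlinear}
For one copy, let $U=X+N$, where $N$ is an independent bit with $\Pr(N=1)=\pi\in(0,\frac12)$.
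Put $\gamma=I(X;A'|U)$.
By symmetry, $\gamma$ is the Holevo quantity of $\sigma_0,\sigma_1$ with probabilities $1-\pi,\pi$.
We have $H(U|A')=1-R_*+\gamma\ge H(U|X)=h_2(\pi)$.
We first show that
\begin{equation}
R(\kappa)\ge R_*-\gamma\qquad\text{whenever}\qquad\kappa>1-R_*+\gamma-h_2(\pi).
\label{eq:WZ}
\end{equation}

We may assume $\gamma<R_*$. Take $\delta>0$ small and $n-m=\lceil n(H(U|A')+\delta)\rceil$.
By the compression theorem, some full-rank matrix $h$ admits two decoders with errors at most $\epsilon_n\to0$.
The first recovers $U^n$ from $hU^n$ and the ancillas. The second recovers $N^n$ from $hN^n$.

Let $\mathcal N$ be the set of strings $\nu$ that the second decoder recovers, and for which the first decoder has error at most $\sqrt{\epsilon_n}$ given $N^n=\nu$.
Then $h$ is injective on $\mathcal N$, and $\Pr(N^n\in\mathcal N)\to1$.
Hence $|\mathcal N|\ge2^{n(h_2(\pi)-\delta)}$ for large $n$.

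Draw independent uniform syndromes $s_1,\dots,s_{2^r}$, where $r=\lfloor\kappa n\rfloor$.
Let $t(S)$ be the first index $j$ such that $S+s_j=h\nu$ for some $\nu\in\mathcal N$.
Such an index exists except with probability at most $\exp(-2^{r+m-n}|\mathcal N|)$, which tends to zero for small $\delta$.
Given that it exists, $\nu$ is uniform on $\mathcal N$ and independent of $X$.
The ancilla measurement runs the first decoder with the syndrome $s_j=h(X+\nu)$, and finds $X+\nu$ with error at most $\sqrt{\epsilon_n}$.
The classical decoder computes $\nu$ from $S$ and removes it.
Fixing a good list $s_1,\dots,s_{2^r}$ proves (\ref{eq:WZ}).

For item 1, let $\rho^0,\rho^1$ have rank one and different traces, with supports that are neither equal nor orthogonal.
Then $\rho^0(\rho^0-\rho^1)\rho^1\ne0$, and we may take $\sigma_0,\sigma_1$ to be invertible qubit states.
Hence $\gamma\le\pi D(\sigma_1\|\sigma_0)=O(\pi)$.
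For small $\pi$, (\ref{eq:WZ}) applies to $\kappa=1-R_*-\eta$ with $\eta=h_2(\pi)/2$.
The loss is at most $\gamma=O(\eta/\log(1/\eta))$.

For item 2, we have $\gamma=\phi_{\rm m}\bigl(16\pi(1-\pi)D(1-D)\bigr)$, so $\gamma/h_2(\pi)\to4D(1-D)$ as $\pi\to0$.
The loss per unit of withheld rate in (\ref{eq:WZ}) therefore tends to
\[
\lim_{\pi\to0}\frac\gamma{h_2(\pi)-\gamma}=\frac{4D(1-D)}{(1-2D)^2}.
\]
For linear labels the corresponding figure is $(R_*-R_0)/(1-R_*)\ge h_2(D)-4D$, because $R_*=h_2(D)$ and $R_0=\phi_{\rm q}(4D(1-D))\le4D$.
This is the larger of the two when $D$ is small. \hfill$\square$

\section{Proof of theorem~\ref{thm:oneshot}}
\label{app:oneshot}
\subsection{Choice of the state}
Let $N=2^n$, and let $W$ be the $N\times N$ matrix with entries $(-1)^{a\cdot x}$.
Write $W_{\Omega,L}$ for its submatrix with row set $\Omega$ and column set $L$.
We use the restricted isometry theorem \cite{RV08} in the form of ref.~\cite[theorem~12.31]{FR13}.
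It provides an absolute constant $C_0$ such that, if $q\ge C_0\ell n^4$ rows of $W$ are drawn independently and uniformly, then with probability at least $1-N^{-\ln^3N}$ every set of at most $\ell$ columns of the sampled matrix has squared operator norm at most $3q/2$.

Take $q=2^{n-k+1}$ and $\ell=\max\{1,\lfloor q/(C_0n^4)\rfloor\}$, so that $\ell\ge2^{n-k}/(C_0n^4)$.
For $\ell=1$ the norm bound is trivial, so it holds with probability greater than $\frac12$ in all cases.
The expected number of draws that repeat an earlier draw is at most $q^2/(2N)\le q/4$.
Hence at least $q/2$ distinct rows are drawn with probability at least $\frac12$.

Fix an outcome in which both events occur, and let $\Omega$ consist of $2^{n-k}$ of the distinct rows.
Deleting rows does not increase the norm, and the squared norm is subadditive over disjoint sets of columns.
So for every $L\subseteq\{0,1\}^n$,
\begin{equation}
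\|W_{\Omega,L}\|^2\le3|\Omega|\left\lceil|L|/\ell\right\rceil\le3\cdot2^{n-k}+3C_0n^4|L|.
\label{eq:RIP}
\end{equation}
Let $A$ be uniform, and let Eve hold the sum of $A$ and an independent uniform element of $\Omega$.
Then $H_{\min}(A|E)=n-k$.

\subsection{Bound on the success probability}
In (\ref{eq:classical}) we now have $P(z)=2^{-n}$ and $\ket{\varphi_z}=|\Omega|^{-1/2}\sum_{a\in z+\Omega}\ket a$.
All the states $\sigma_x$ are supported on a common subspace of dimension $2^n|\Omega|$. Let $\Pi$ be its projector.
Shifting the row set by $z$ only changes the signs of columns of $W_{\Omega,L}$. Therefore
\begin{equation}
\sum_{x\in L}\sigma_x\le\frac{\|W_{\Omega,L}\|^2}{2^n|\Omega|}\,\Pi.
\label{eq:list}
\end{equation}

Fix $g$, and let $n_j$ be the number of syndromes with label $j$, so that $\sum_jn_j=2^{n-m}$.
Let $L_{j,y}$ be the set of phase errors that have label $j$ and are decoded correctly when $Y=y$.
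The decoder outputs one string per syndrome, so $|L_{j,y}|\le n_j$.
Using (\ref{eq:RIP}), (\ref{eq:list}) and $\sum_y\Tr M^j_y\Pi=2^n|\Omega|$, we obtain
\begin{align*}
1-\Pph&=2^{-n}\sum_{j,y}\Tr\Bigl(M^j_y\sum_{x\in L_{j,y}}\sigma_x\Bigr)\\
&\le2^{-n}\sum_{j\in\{0,1\}^r}\left(3\cdot2^{n-k}+3C_0n^4n_j\right)
=3\cdot2^{r-k}+3C_0n^42^{-m}.
\end{align*}
This is (\ref{eq:oneshot}) with $C=3C_0$. \hfill$\square$

\end{document}
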